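\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Risk}{\mathcal R}
\newcommand{\err}{\operatorname{err}}

\title{\textbf{On the Number of Fixed Timescales Needed to Replace an Adaptive One}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An agent tracks a latent that jumps to a new level with probability $\lambda$ at each noisy observation. One
fixed gain is known to be suboptimal for this task, but several fixed gains followed by a nonlinear readout can
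imitate an adaptive one. We ask how many it takes. Over all stable linear recurrences with $m$ states and all
readouts, the least mean-square error is $\lambda^{m/(m+1)}$ up to logarithmic factors, against a Bayes error of
order $\lambda\log(1/\lambda)$. A fast and a slow track therefore give exponent $2/3$. A clock does not close
the gap: if the recurrence may depend arbitrarily on the step index and the arrival times, its exponent is at
most $2m/(2m+1)$. In both cases $\Theta(\log(1/\lambda)/\log\log(1/\lambda))$ states are necessary and
sufficient to come within a polylogarithmic factor of the Bayes error. For arbitrary convolution kernels the
number falls to $\Theta(\log\log(1/\lambda))$. Feedback makes it constant: three running averages and two
counters, with a single data-dependent gain, attain the Bayes error up to a constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}
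A filter that tracks a jumping latent needs a long memory between jumps and a short one just after them. Xu's
study of substrates for mesh agents~\cite{xu} turns this into a necessity: every fixed-gain filter is strictly
suboptimal, so the substrate needs an \emph{adaptive timescale}. The realization proposed there carries a fast
track and a slow track, and trusts the fast one when the two diverge.

That realization has two readings. In the first, both tracks keep \emph{fixed} timescales, and a nonlinear
\emph{readout} chooses between them. In the second, the divergence feeds back through a \emph{gate} and changes
how the state is updated. Both give a nonlinear estimator, so the argument of~\cite{xu} excludes neither. Nor
can a qualitative argument separate them, because enough fixed timescales with a nonlinear readout approximate
any filter with fading memory~\cite{boydchua}. The question is one of number:
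\emph{how many fixed timescales does it take to replace one adaptive timescale?}

We answer it for rare jumps. Let $\lambda$ be the jump probability and $L=\log(1/\lambda)$. With $m$ fixed
timescales and the best readout, the error has exponent exactly $m/(m+1)$ (Thm~\ref{thm:fixed},
Prop.~\ref{prop:ladder}). A geometric ladder of leaky averages attains this exponent, and no use of oscillating
modes, repeated modes or coupling between states improves it. In contrast, a cell with one gate and three
tracks attains the Bayes order $\lambda L$ (Thm~\ref{thm:gate}).

Two relaxations show where the gap comes from (Table~\ref{tab:main}). Letting the timescales follow any
data-independent \emph{schedule} leaves the required number of states at the same order (Thm~\ref{thm:sched}),
even when the schedule sees irregular arrival times (Cor.~\ref{cor:clock}). Replacing the recurrence by
arbitrary \emph{kernels} reduces that number exponentially, because one power-law kernel covers many
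timescales. Even then, any fixed number of kernels loses a power of $\lambda$ (Thm~\ref{thm:kernel},
Prop.~\ref{prop:power}).

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Substrate & Error at least & Error attained & Size for error $\lambda\,\mathrm{poly}(L)$\\
\midrule
$m$ fixed timescales & $\lambda^{1-1/(m+1)}$ & $\lambda^{1-1/(m+1)}$ & $\Theta(L/\log L)$\\
$m$ scheduled timescales & $\lambda^{1-1/(2m+1)}$ & $\lambda^{1-1/(m+1)}$ & $\Theta(L/\log L)$\\
$m$ free kernels & $\lambda^{1-2^{-m}}$ & $\lambda^{1-2^{-\lfloor m/3\rfloor}}$ & $\Theta(\log L)$\\
\midrule
one gate & $\lambda L$ & $\lambda L$ & 3 tracks, 2 counters\\
\bottomrule
\end{tabular}
\caption{\textbf{What one gate replaces.} The first three rows allow any readout, and their errors omit powers
of $L$ and factors depending on $m$. The last row omits only constants.}
\label{tab:main}
\end{table}

The tools are standard: two-point testing, orthonormal rational bases, and selection among nested windows. The
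new steps are a count of the jump ages that $m$ modes can cover, a singular-value argument that extends such a
count to time-varying recurrences, and a schedule on which two tracks test for jumps of every size.

\section{Related work}
\label{sec:related}

\paragraph{Adaptive timescales and banks of averages.}
Xu~\cite{xu} proves a noise--lag bound for the one-pole filter and the strict suboptimality of linear
time-invariant filters, and tests the two-track design by simulation. The closest earlier question is that of
Wilson, Nassar and Gold~\cite{wilson}, who approximate change-point inference by a mixture of a few fixed-gain
rules and study how accuracy depends on their number. Ryali, Reddy and Yu~\cite{ryali} analyze a single leaky
integrator as an approximation to the Bayes filter. NEWMA~\cite{newma} detects changes from the divergence of
two exponential averages, and Wang, Goude and Yao~\cite{melo} prove oracle inequalities for a geometric grid of
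forgetting factors. These works analyze particular designs, whereas our floors hold for every linear state of a
given size and every readout. The recursively updated mixture weights of~\cite{wilson,melo} are additional
nonlinear state, which places those two designs outside the floors.

\paragraph{Change-point filtering.}
The estimation problem goes back to Chernoff and Zacks~\cite{cz} and Yao~\cite{yao}. The order $\lambda L$ is
familiar for rarely switching signals~\cite{kz,laixing}, and we do not claim it as new. The exact filter keeps
a posterior over all run lengths~\cite{bocpd}. The pruned mixtures of Lai and Xing~\cite{laixing} and the
adaptive windows of ADWIN~\cite{adwin} keep far fewer statistics, but their guarantees use a number that grows
with the time between changes. Our cell keeps three averages. It borrows restarting on disagreement from
adaptive windowing, and sparse tests at many scales from non-stationary bandits~\cite{auer,weiluo}.

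\paragraph{Gated and linear state-space models.}
Cirone et al.~\cite{cirone} characterize the expressive power that gating adds to a linear recurrence. Recent
separations concern induction heads~\cite{zattra}, error correction in state tracking~\cite{chung}, and
L\'evy-area regression against a linear readout~\cite{statssm}. Song~\cite{song} gives a Gaussian long-memory
benchmark on which gates driven by the current input do not improve the approximation exponent. Our separation
is for a noisy filtering task, holds against all measurable readouts, and has an exact exponent for each size
of time-invariant state. We know of no earlier bound of this kind for the change-point latent.

\section{Setup: the model and the substrates}
\label{sec:model}
We use the change-point model of~\cite{xu} with Gaussian noise and continuously distributed levels. Sampling is
regular until Cor.~\ref{cor:clock}, which isolates the role of the timescale from that of the elapsed gap.

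\begin{definition}[Latent and observation model]
\label{def:model}
The latent $(s_k)_{k\in\mathbb Z}$ is stationary. Each step $k$ is independently a \emph{change} with
probability $\lambda\in(0,\frac14]$. At a change, $s_k$ is drawn afresh from a density $\pi$ on $[0,1]$ with
$0<\pi_-\le\pi\le\pi_+$; otherwise $s_k=s_{k-1}$. The agent observes $o_k=s_k+\varepsilon_k$, with independent
$N(0,\sigma^2)$ noise, $\sigma>0$. The \emph{risk} of a causal estimator is
\[
\Risk=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E(\hat s_k-s_k)^2 .
\]
\end{definition}

Throughout, $c$ and $C$ are positive constants that depend only on $\sigma,\pi_-,\pi_+$ and may change from line
to line. They never depend on $m$ or $\lambda$.

\begin{definition}[Ungated substrates]
\label{def:substrates}
An \emph{ungated substrate} of size $m\ge1$ outputs $\hat s_k=\rho_k(h_k)$, where the readouts $\rho_k$ are
arbitrary measurable maps and the state $h_k\in\mathbb R^m$ has one of three forms.
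\begin{itemize}
\item \emph{Fixed}: $h_k=Ah_{k-1}+b\,o_k$ in steady state, where $A$ has spectral radius less than $1$.
\item \emph{Scheduled}: $h_k=A_kh_{k-1}+b_ko_k$ for $k\ge1$, with $h_k=0$ for $k\le0$ and arbitrary $A_k,b_k$.
\item \emph{Free-kernel}: $h_k^i=\sum_{u\ge0}g_{k,i}(u)\,o_{k-u}$, with arbitrary $g_{k,i}\in\ell^1$.
\end{itemize}
The coefficients are real and deterministic, and may be tuned to $\lambda,\sigma,\pi$. The third form includes
the first two.
\end{definition}

\paragraph{The kernel space.}
Fix a step $k$ and index the past by \emph{age}: $S(u)=s_{k-u}$. A change at step $k-t+1$ has age $t$, so it
separates $S(t-1)$ from $S(t)$. The change ages are $\tau=\tau_1<\tau_2<\cdots$, and
$\Pr(\tau=t)=\lambda(1-\lambda)^{t-1}$. The \emph{kernel space} $V$ is the span of the $m$ kernels at step $k$.
Let $\Pi$ be the orthogonal projection of $\ell^2$ onto $V$, and put
\[
\mathcal J(t)=\|\Pi\one_{[0,t)}\|^2,\qquad \err(S)=\E\big[(\hat s_k-s_k)^2\mid S\big].
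\]
Thus $\mathcal J(t)\le t$ measures how many of the last $t$ observations the state effectively retains.

\begin{lemma}[What the state cannot see]
\label{lem:two}
The following hold for every readout. They also hold, with $\Pi$ the identity, for every causal estimator.
\begin{enumerate}
\item[(a)] If two paths differ at finitely many ages and $\|\Pi(S'-S)\|\le K$, then
\[
\err(S)+\err(S')\ge\Phi\big(-K/(2\sigma)\big)\,(S'(0)-S(0))^2,
\]
where $\Phi$ is the standard normal distribution function.
\item[(b)] Let $0=t_0<t_1<\dots<t_p$. Let $v$ be constant on each $[t_{l-1},t_l)$ and zero from age $t_p$ on,
with $v(0)=\|v\|_\infty=1$. Given $\tau_1=t_1,\dots,\tau_p=t_p$, the mean-square error is at least
$c^p/(1+\|\Pi v\|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is Le Cam's two-point argument. Under the two paths the state is Gaussian with a common covariance,
and the means are at Mahalanobis distance $\|\Pi(S'-S)\|/\sigma$. The two laws therefore share mass at least
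$2\Phi(-K/(2\sigma))$. Integrate $(\hat s-x)^2+(\hat s-x')^2\ge(x-x')^2/2$ over the shared mass.

(b) Fix the path from age $t_p$ on. The $p$ younger levels have joint density at least $\pi_-^p$ on the unit
cube. Put $\eta=\frac12(1+\|\Pi v\|^2)^{-1/2}$. The level vectors for which both $S$ and $S+\eta v$ have levels
in the cube fill a volume of at least $2^{-p}$. Integrating (a) over them, with $K=\frac12$, shows that twice
the error is at least $(\pi_-/2)^p\,\Phi(-1/(4\sigma))\,\eta^2$.
\end{proof}

Taking $p=1$ gives, at every step,
\begin{equation}
\label{eq:one}
\E(\hat s_k-s_k)^2\;\ge\;c\sum_{t\ge1}\frac{\Pr(\tau=t)}{1+\mathcal J(t)}\;\ge\;c\,\lambda L .
\end{equation}
The last bound applies to all causal estimators, and we call it the \emph{Bayes floor}.

We will twice split a kernel space into nearly orthogonal parts. Suppose that
$|\langle f,w\rangle|\le\frac12$ for all unit vectors $f\in F$ and $w\in U$. Then $F\cap U=\{0\}$ and
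$\|f\|^2+\|w\|^2\le2\|f+w\|^2$ for all $f\in F$, $w\in U$. By Cauchy--Schwarz, every $D\in\ell^2$ satisfies
\begin{equation}
\label{eq:angle}
\|\Pi_{F+U}D\|^2\le2\|\Pi_FD\|^2+2\|\Pi_UD\|^2 .
\end{equation}

\section{Three floors: fixed timescales, scheduled timescales, and free kernels}
\label{sec:floors}
Each floor comes from a range of ages that the state fails to cover. We begin with fixed substrates, where that
range can be read off the spectrum.

\paragraph{Modes and their rates.}
For a finite multiset $Z$ in the open unit disc, let $\mathcal K_Z$ be the space of complex sequences whose
generating function is $P(x)/\prod_{z\in Z}(1-zx)$ with $\deg P<|Z|$. It has dimension $|Z|$, grows with $Z$,
and is invariant under the left shift. The kernels of a fixed substrate have generating function
$(I-xA)^{-1}b$, so $V\subset\mathcal K_Z$ when $Z$ lists the eigenvalues of $A$. For any ordering of $Z$, the
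classical Takenaka--Malmquist functions
\begin{equation}
\label{eq:tm}
\sum_{u\ge0}e_i(u)x^u=\frac{\sqrt{1-|z_i|^2}}{1-z_ix}\prod_{l<i}B_{z_l}(x),
\qquad B_z(x)=\frac{x-\bar z}{1-zx},
\end{equation}
form an orthonormal basis of $\mathcal K_Z$~\cite{ninness}. The mode $z$ has \emph{rate} $\gamma_z=1-|z|$ and
\emph{timescale} $1/\gamma_z$.

\begin{lemma}[Slow kernels are flat, fast kernels are short]
\label{lem:modes}
Let $|Z|\le m$ and let $g\in\mathcal K_Z$ have norm $1$.
\begin{enumerate}
\item[(a)] $\|g\|_\infty^2\le2\sum_{z\in Z}\gamma_z$.
\item[(b)] If every rate is at least $\gamma>0$, then
$|\langle D,g\rangle|^2\le11\sum_ue^{-\gamma u/(2m)}|D(u)|^2$ for all $D\in\ell^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:tm}, $|g(0)|^2\le\sum_i|e_i(0)|^2\le\sum_z(1-|z|^2)\le2\sum_z\gamma_z$. The same bound applies
to each left shift of $g$, which lies in $\mathcal K_Z$ and has norm at most $1$.

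(b) Put $r=1+\gamma/2$. Then $1-r|z|\ge\gamma_z/2$ and $r^2-1\le\frac54\gamma_z$. On the circle $|x|=r$,
\[
|B_z(x)|^2=1+\frac{(r^2-1)(1-|z|^2)}{|1-zx|^2}\le11 ,
\]
and the first factor in \eqref{eq:tm} has mean square $(1-|z_i|^2)/(1-r^2|z_i|^2)\le4$. Parseval's identity
gives $\sum_ur^{2u}|e_i(u)|^2\le4\cdot11^{i-1}$. Since $|g(u)|^2\le\sum_i|e_i(u)|^2$, we obtain
$\sum_ur^{2u}|g(u)|^2\le11^m$. Jensen's inequality for the probability weights $|g(u)|^2$ turns this into
$\sum_ur^{2u/m}|g(u)|^2\le11$. Finish with $r^2\ge e^{\gamma/2}$ and Cauchy--Schwarz.
\end{proof}

\begin{theorem}[Floor for fixed timescales]
\label{thm:fixed}
Every fixed substrate of size $m$ has
\[
\Risk\ge\frac cm\,\lambda^{m/(m+1)} .
\]
\end{theorem}

\begin{proof}
Put $W=\lambda^{-1/(m+1)}$ and $R=W/(2m)$. We show that the error at each step is at least $c\lambda R$. By the
Bayes floor we may assume $R\ge400L$.

\emph{An uncovered age.} For $j\ge1$, let $n_j$ count the eigenvalues of $A$, with multiplicity, whose timescale
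lies in $[W^{j-1},W^j)$. Some $j\le m+1$ has $n_j=0$ and $n_{j+1}\le1$. Otherwise
\[
m+1\le\#\{j:n_j\ge1\}+\#\{j:n_j\ge2\}\le\sum_jn_j=m .
\]
Put $T=W^j\in[W,1/\lambda]$. The spectrum consists of \emph{fast} modes, of rate above $W/T$; \emph{slow} modes,
of rate at most $1/(WT)$; and at most one \emph{middle} mode $z$, of rate in $(1/(WT),1/T]$. The middle mode is
real, since its conjugate is an eigenvalue with the same rate.

Let $F$ be the space $\mathcal K$ of the fast modes and $U$ that of the others. For unit $f\in F$,
Lemma~\ref{lem:modes}(b) gives
\begin{equation}
\label{eq:fast}
|\langle D,f\rangle|^2\le11\sum_ue^{-Ru/T}|D(u)|^2,\qquad\text{where}\quad\sum_ue^{-Ru/T}\le\frac{2T}R .
\end{equation}
For unit $w\in U$, Lemma~\ref{lem:modes}(a) gives $\|w\|_\infty^2\le4/T$, so
$|\langle w,f\rangle|^2\le88/R\le\frac14$. Hence \eqref{eq:angle} applies. Counting dimensions shows that $F+U$
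is the space of the whole spectrum, so it contains $V$.

\emph{Two jumps with nearly the same state.} Let $y=z$ if there is a positive middle mode, and $y=1$ otherwise.
Put $H(t)=\sum_{u<t}y^u$ and $\ell=\lceil\sqrt{RT}\,\rceil$. Then $\ell\le\min(2\sqrt{RT},T)$. For an integer
$t\in[T,2T]$, set $t'=t+\ell\le3T$ and $q_t=H(t)/H(t')$. On $[0,3T]$ the sequence $y^u$ is nonincreasing and
lies in $[\frac1{64},1]$, so
\begin{equation}
\label{eq:q}
\frac{\ell}{192\,T}\le1-q_t\le\frac{\ell}{t'}\le\frac12 .
\end{equation}
Let $N=\lfloor3T\rfloor$, fix the path from age $N$ on, and write $x_0=S(N)$. Let $S_{t,x}$ be the path whose
only change of age at most $N$ has age $t$ and new level $x$. We compare it with $S_{t',x'}$, where
$x'=x_0+q_t(x-x_0)\in[0,1]$. Their difference is
\[
D=(x-x_0)\big(q_t\one_{[0,t')}-\one_{[0,t)}\big).
\]
By \eqref{eq:q}, $|D|\le\ell/t$ on $[0,t)$ and $|D|\le1$ on $[t,t')$. In particular $\|D\|_1\le2\ell$.

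For the fast modes, \eqref{eq:fast} and $\ell e^{-R}\le T\lambda\le1$ give
\[
\|\Pi_FD\|^2\le11\Big(\frac{\ell^2}{T^2}\cdot\frac{2T}R+\ell e^{-R}\Big)\le99 .
\]
For the other modes, order the middle one first in \eqref{eq:tm}. A unit $w\in U$ is then
$\alpha e_1+B_z*w'$, where $|\alpha|\le1$, $w'$ is a kernel of the slow modes with $\|w'\|\le1$, and $B_z*$
denotes convolution with the coefficients of $B_z$. These coefficients have $\ell^1$ norm $1+2|z|\le3$, and
$\|w'\|_\infty^2\le2m/(WT)=1/(RT)$ by Lemma~\ref{lem:modes}(a). Thus
\[
|\langle D,B_z*w'\rangle|\le\frac{6\ell}{\sqrt{RT}}\le12 .
\]
If $z>0$, the choice of $q_t$ makes $\langle D,e_1\rangle=0$. If $z<0$, the partial sums of $z^u$ lie in
$[0,1]$, so $|\langle D,e_1\rangle|\le1$. If there is no middle mode, then $w=w'$ and
$|\langle D,w\rangle|\le4$. In every case $\|\Pi_UD\|\le13$, and \eqref{eq:angle} yields $\|\Pi D\|\le24$.
By Lemma~\ref{lem:two}(a) and \eqref{eq:q},
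\begin{equation}
\label{eq:pair}
\err(S_{t,x})+\err(S_{t',x'})\ge c\,(1-q_t)^2(x-x_0)^2\ge c\,\frac RT\,(x-x_0)^2 .
\end{equation}

\emph{Averaging.} Let $\Sigma=\sum_{t=1}^N\int_0^1\err(S_{t,x})\,dx$. The map $(t,x)\mapsto(t',x')$ is injective
and has Jacobian $q_t\ge\frac12$. Sum \eqref{eq:pair} over $t\in[T,2T]$ and integrate over $x$. Since
$\int_0^1(x-x_0)^2dx\ge\frac1{12}$, the result is $3\Sigma\ge cR$. Given the path from age $N$ on, $S_{t,x}$ has
probability $\lambda(1-\lambda)^{N-1}\pi(x)\,dx\ge c\lambda\,dx$, because $N\le3/\lambda$. The mean-square error
is therefore at least $c\lambda R$.
\end{proof}

\begin{remark}[Why each mode buys one band]
\label{rem:band}
A mode much faster than the age of a jump averages too few observations. A slower mode does register the jump,
but registers essentially the product of its size and its age. Alone, it cannot tell a larger, later jump from
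a smaller, earlier one. A band of ages therefore needs one mode just below it or two just above it, and $m$
modes leave one of $m+1$ bands uncovered. For a fast and a slow track with any memoryless rule to combine them,
the floor is $c\lambda^{2/3}$.
\end{remark}

A scheduled substrate has no spectrum. Its states can be reset, frozen, or reassigned to other scales at will.
We count instead the directions of the kernel space that survive over a window.

\begin{theorem}[Floor for scheduled timescales]
\label{thm:sched}
Every scheduled substrate of size $m$ has
\[
\Risk\ge\frac{c}{m^2\sqrt L}\,\lambda^{2m/(2m+1)} .
\]
\end{theorem}

\begin{proof}
Put $R=\lfloor\lambda^{-1/(2m+1)}/(2m\sqrt L)\rfloor$. By the Bayes floor we may assume $R\ge16$, and it then
suffices to show $\Risk\ge c\lambda R/m$. Let $p=\lceil mRL\rceil$, and define window lengths by
\[
t_m=1,\qquad t_{d-1}=(m+1)(p+1)R\,t_d\quad(d=m,\dots,1).
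\]
Then $Rt_0\le R(4m^2LR^2)^m\le1/\lambda$. Call a step $k\ge1$ \emph{exposed} if, for some
$d\in\{0,\dots,m\}$, its kernel space has $\mathcal J(t)\le10t_d$ for all $t\le Rt_d$. By \eqref{eq:one}, the
error at such a step is at least
\begin{equation}
\label{eq:exposed}
c\,\Pr(\tau\le Rt_d)/t_d\ge c\lambda R .
\end{equation}
We prove that for every $n$, at least $n/(4m)$ of the first $n$ steps are exposed.

\emph{Surviving directions.} View the kernel space $V_k$ as a space of weights on the observations. For $j<k$,
the state $h_k$ is a linear function of $h_j$ and $o_{j+1},\dots,o_k$. Deleting the weights on these last
observations therefore defines a contraction $\Gamma_{j,k}:V_k\to V_j$, and
$\Gamma_{i,k}=\Gamma_{i,j}\Gamma_{j,k}$. Let $\alpha_1(k,t)\ge\alpha_2(k,t)\ge\cdots$ be the singular values of
$\Gamma_{k-t,k}$, padded with zeros, and set
\[
G_d=\{k\ge1:\alpha_{d+1}(k,t_d)^2\le\lambda\}.
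\]
Every step $k\ge1$ is in $G_m$. For $d\ge1$, call $k$ \emph{$d$-leaky} if $\alpha_d(k,Rt_d)^2<1-1/R$. Steps
$k\le0$ are $d$-leaky, since there $V_k=\{0\}$.

\emph{A step of $G_d$ is exposed or $d$-leaky.} Let $k\in G_d$. Then $V_k$ has a subspace $F$ of codimension at
most $d$ whose unit vectors have squared norm at most $\lambda$ on ages $\ge t_d$. For $t\le Rt_d$ it follows
that
\[
\|\Pi_F\one_{[0,t)}\|\le\sqrt{t_d}+\sqrt{\lambda t}\le2\sqrt{t_d}.
\]
In particular every step of $G_0$ is exposed. Now let $d\ge1$ and suppose $k$ is not $d$-leaky. Then $V_k$ has a
subspace $U$ of dimension $d$ whose unit vectors have squared norm at most $1/R$ on ages $<Rt_d$. Hence
$\|\Pi_U\one_{[0,t)}\|^2\le t/R\le t_d$. For unit $f\in F$ and $w\in U$, splitting the sum at age $t_d$ gives
$|\langle f,w\rangle|\le R^{-1/2}+\lambda^{1/2}\le\frac12$. So $V_k=F+U$ by dimension, and \eqref{eq:angle}
gives $\mathcal J(t)\le10t_d$. The step is exposed.

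\emph{Repeated leaks remove a direction.} Suppose that at least a fraction $1/(m+1)$ of the steps in
$(k-t_{d-1},k]$ are $d$-leaky. Some residue class modulo $Rt_d$ contains $p+1$ of them. After discarding the
earliest, we have $p$ disjoint intervals $(j-Rt_d,j]$ inside the window, each ending at a $d$-leaky step. Factor
$\Gamma_{k-t_{d-1},k}$ along these intervals and the stretches between them. The product of the $d$ largest
singular values is submultiplicative, being the norm of the $d$-th exterior power. It is at most $1$ for every
factor and at most $(1-1/R)^{1/2}$ for $p$ of them. Therefore
\[
\alpha_d(k,t_{d-1})^{2d}\le(1-1/R)^p\le\lambda^m\le\lambda^d ,
\]
which says that $k\in G_{d-1}$.

\emph{Counting.} Among steps $1,\dots,n$, let $X$ be the number exposed and $N_d$ the number outside $G_d$. At
most $N_d+X$ steps up to $n$ are not $d$-leaky, and each lies in $t_{d-1}$ windows. The window of a step outside
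$G_{d-1}$ contains more than $\frac m{m+1}t_{d-1}$ of them. Thus $N_{d-1}\le(1+\frac1m)(N_d+X)$. Since $N_m=0$,
we get $N_0\le emX$. Every step of $G_0$ is exposed, so $n\le N_0+X\le4mX$.
\end{proof}

That proof uses the recurrence through the factorization of $\Gamma$. Free kernels have no such structure, and
their polynomial loss has a different cause: occasionally several jumps occur close together.

\begin{theorem}[Floor for free kernels]
\label{thm:kernel}
Every ungated substrate of size $m$ has
\[
\Risk\ge c^m\lambda^{1-2^{-m}}\qquad\text{and}\qquad\Risk\ge\frac{c\,\lambda L^2}{m}.
\]
\end{theorem}

\begin{proof}
\emph{First bound.} By the Bayes floor we may assume $\lambda^{-2^{-m}}\ge4$. Put
$T_l=\lceil\lambda^{2^{-l}-1}\rceil$ for $0\le l\le m$, and $T_{m+1}=\lceil1/\lambda\rceil$. Then
$2T_l\le T_{l+1}$. Choose integers $t_l\in[T_l,2T_l)$ for $1\le l\le m+1$, and let $t_0=0$.

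The sequences that are constant on each $[t_{l-1},t_l)$ and vanish from $t_{m+1}$ on form a space of dimension
$m+1$. One of them, $v\ne0$, is orthogonal to $V$. Scale it so that $\|v\|_\infty=1$ and $v=1$ on some piece
$[t_{j-1},t_j)$. Overwrite its values on $[0,t_{j-1})$ by $1$, and call the result $v'$. Then
\[
\|\Pi v'\|^2\le\|v'-v\|^2\le8T_{j-1}.
\]
By Lemma~\ref{lem:two}(b), if the youngest change ages are exactly $t_j,\dots,t_{m+1}$, the conditional error is
at least $c^{m+1}/T_{j-1}$.

Some index $j$ arises for at least a fraction $1/(m+1)$ of the tuples $(t_1,\dots,t_{m+1})$. The conditional
bound then holds for at least that fraction of the suffixes $(t_j,\dots,t_{m+1})$. Different suffixes give
disjoint events, each of probability at least $c\lambda^{m+2-j}$. The error is therefore at least
\[
\frac{c^{m+2}}{m+1}\cdot\frac1{T_{j-1}}\prod_{l=j}^{m+1}\lambda T_l
\;\ge\;\frac{c^{m+2}}{2(m+1)}\,\lambda^{1-2^{-(j-1)}+\sum_{l=j}^m2^{-l}}
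\;=\;\frac{c^{m+2}}{2(m+1)}\,\lambda^{1-2^{-m}} .
\]
Decreasing $c$ gives the claim.

\emph{Second bound.} Hardy's inequality states that $\sum_{t\ge1}(\frac1t\sum_{u<t}g(u))^2\le4\|g\|^2$~\cite{hlp}.
Summing over an orthonormal basis of $V$ gives $\sum_t\mathcal J(t)/t^2\le4m$. By Cauchy--Schwarz,
\[
L^2\le\Big(\sum_{t\le1/\lambda}\frac1t\Big)^2\le(4m+2)\sum_{t\le1/\lambda}\frac1{1+\mathcal J(t)} .
\]
Insert this in \eqref{eq:one}.
\end{proof}

\section{The gated cell}
\label{sec:gate}
We now let one gain depend on the data. The cell has a \emph{main track}, which averages everything since its
last restart, and two \emph{probes}, which average blocks on a periodic schedule. A small jump needs a long
block to reveal it. Small jumps are also rare and cheap, so long blocks can be infrequent, and two probes can
serve all block lengths in turn.

\paragraph{The probe schedule.}
Put $N=\lceil1/\lambda\rceil$, $M=\lceil L\rceil$, $\ell_j=2^{7j}M$ and $P_j=2^{10j}M$. For each $j\ge1$ with
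$P_j\le N$, cut time into \emph{$j$-periods} $(iP_j,(i+1)P_j]$. The \emph{$j$-block} of a period consists of the
first $\ell_j$ steps of its second half. The \emph{depth} of a block is the number of longer blocks that contain
it. Blocks of depth at least two are \emph{skipped}.

\begin{lemma}[Two probes miss few blocks]
\label{lem:schedule}
Blocks of equal depth are disjoint. The fraction of $j$-blocks skipped is at most $C2^{-10.4j}$.
\end{lemma}

\begin{proof}
Let $j'>j$. A $j'$-block starts where a $j$-period starts. If $7j'<10j$, it lies in the first half of that
period and meets no $j$-block. If $7j'\ge10j$, it is a union of $j$-periods. So any two blocks are nested or
disjoint, which proves the first claim. The period of a skipped $j$-block lies in a $j_1$-block, which lies in a
$j_2$-block, where $j_1\ge\frac{10}7j$ and $j_2\ge\frac{10}7j_1$. For each such pair, the steps covered by both
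kinds of block have density $2^{-3j_1-3j_2}$. The sum over pairs is at most $C2^{-510j/49}$, and
$510/49>10.4$.
\end{proof}

\begin{definition}[Gated cell]
\label{def:cell}
One probe averages the blocks of depth zero, and the other those of depth one. A probe uses gain $1/i$ at the
$i$-th step of its block, and gain $0$ between blocks. The main track starts with $n_1=1$ and follows
\[
\mu_k=\mu_{k-1}+\frac1{n_k}(o_k-\mu_{k-1}),\qquad\hat s_k=\mu_k .
\]
Put $w(\ell)=2\sigma\sqrt{L/\ell}$. The cell \emph{restarts}, setting $n_{k+1}=1$, in two cases: if $n_k=N$, or
if at step $k$ a probe completes a block of length $\ell\le n_k$ whose mean $f$ has $|f-\mu_k|>2w(\ell)$.
Otherwise $n_{k+1}=n_k+1$.
\end{definition}

The state consists of three averages and two integers of size at most $N$, namely $n_k$ and the position in the
schedule. If the gains $1/n_k$ were fixed in advance, the three tracks would form a scheduled substrate, and
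Thm~\ref{thm:sched} would limit the exponent to $6/7$.

\begin{theorem}[One gate attains the Bayes order]
\label{thm:gate}
The gated cell has $\Risk\le C\lambda L$.
\end{theorem}

\begin{proof}
An \emph{epoch} is a stretch of steps between restarts. Write $\mu_k-s_k=\zeta_k+\beta_k$. Here $\zeta_k$ is the
mean noise over the current epoch so far, $\bar s_k$ is the mean latent over the same steps, and
$\beta_k=\bar s_k-s_k$. Call step $k$ \emph{noisy} if, for some $\ell\le N$, the mean of the last $\ell$ noise
values exceeds $w(\ell)$ in absolute value. This has probability at most $2N\lambda^2\le4\lambda$.

\emph{Restarts.} Suppose the latent is constant on the current epoch and step $k$ is not noisy. Any test at step
$k$ then finds $|f-\mu_k|\le w(\ell)+w(n_k)\le2w(\ell)$. So a completed epoch has length $N$, or contains a
change, or ends at a noisy step. The expected number of epochs begun by step $n$ is at most $1+6\lambda n$.

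\emph{Noise.} Each epoch contributes at most $1+\log N$ to $\sum_k1/n_k$. Whether an epoch begins at a given
step is decided by earlier observations. Given that it does, the means of the next $1,2,\dots,N$ noise values
have total expected square at most $\sigma^2(1+\log N)$. Hence
\begin{equation}
\label{eq:epochs}
\limsup_n\frac1n\sum_{k=1}^n\E\Big[\frac1{n_k}+\zeta_k^2\Big]\le C\lambda L .
\end{equation}

\emph{Lag.} If $\beta_k\ne0$, the last change $a\le k$ lies in the current epoch, after its first step. With
$t=k-a+1\le N$,
\[
\beta_k=b_{a,t}:=\frac{n_{a-1}}{n_{a-1}+t}\,(\bar s_{a-1}-s_a).
\]
We charge $\beta_k^2$ to the change at $a$. Note that $|b_{a,t}|\le1$, and that it is nonincreasing in $t$. The
terms with $t<3P_1$ contribute at most $3P_1\le CL$ per change.

For $t\ge3P_1$, let $j$ be the largest index with $3P_j\le t$, so that $2^{10j}\ge ct/M$. Consider the first
$j$-period that starts at or after step $a$. Its block ends at a step $k'<k$ determined by $a$ and $t$. Suppose
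this block is not skipped and $k'$ is not noisy. The epoch survived the test at $k'$, so
\[
|b_{a,t}|\le|\beta_{k'}|\le|\mu_{k'}-f|+|f-s_a|+|\zeta_{k'}|\le4w(\ell_j)\le8\sigma2^{-3.5j}.
\]
In all cases, then, the charge for the pair $(a,t)$ is at most
\[
b_{a,t}^2\,\one\{|b_{a,t}|\le8\sigma2^{-3.5j}\}+\one\{\text{the block is skipped}\}+\one\{k'\text{ is noisy}\}.
\]
A change at $a$ is independent of the past and of the noise. Given the past and this change, $b_{a,t}$ has
density at most $\pi_+(1+t/n_{a-1})$. So the first term has conditional mean at most
$C(1+t/n_{a-1})2^{-10.5j}$. Each $j$-period is selected by $P_j$ values of $a$, so by Lemma~\ref{lem:schedule}
the second term has long-run average at most $C2^{-10.4j}$. The third has mean at most $4\lambda$. Averaging
over $a$ and using \eqref{eq:epochs},
\begin{align*}
\limsup_n\frac1n\sum_{k=1}^n\E\beta_k^2
&\le C\lambda\Big[L+\sum_{t=3P_1}^N(1+\lambda Lt)\Big(\frac Mt\Big)^{1.04}+\lambda N\Big]\\
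&\le C\lambda\big[L+\lambda^{0.04}L^{2.04}\big]\le C\lambda L .
\end{align*}
Since $(\mu_k-s_k)^2\le2\zeta_k^2+2\beta_k^2$, the theorem follows.
\end{proof}

Xu~\cite{xu} identifies a second necessity, dependence on the elapsed gap. For rare jumps we can now compare the
costs of the two.

\begin{corollary}[A clock does not replace a gate]
\label{cor:clock}
Let the gaps $\Delta_k$ be exogenous and i.i.d.\ with mean $1$, and let step $k$ be a change with conditional
probability $1-e^{-\lambda\Delta_k}$. Allow constants to depend on the gap law. Then Thm~\ref{thm:sched} holds
even if $A_k,b_k,\rho_k$ depend on all the arrival times. The gated cell, which sees no arrival times, has risk
within a constant factor of the best gap-aware estimator.
\end{corollary}

\begin{proof}
Without the arrival times, the stream obeys Def.~\ref{def:model} with change probability
$\lambda'=\E(1-e^{-\lambda\Delta_1})\in[c\lambda,\lambda]$. The cell tuned to $\lambda'$ has risk at most
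$C\lambda L$. Lemma~\ref{lem:two} holds conditionally on the arrival times, so every gap-aware estimator has
error at least $c\,\E[1/(1+\tau)]\ge c\lambda L$. This proves the second claim.

For the first, use the notation of Thm~\ref{thm:sched}. By the floor just proved, we may assume $R\ge Km$ for a
large constant $K$. Given the arrival times the substrate is scheduled, so at least $n/(4m)$ of the first $n$
steps are exposed. The bound \eqref{eq:exposed} holds conditionally whenever, for every $d$, the last $Rt_d$
gaps sum to at least $Rt_d/2$. By Chernoff's lower-tail bound for nonnegative variables, this fails at a given
step with probability at most $(m+1)e^{-cR}$, which is at most $1/(8m)$ for large $K$. In expectation, at least
$n/(8m)$ steps therefore have conditional error at least $c\lambda R$.
\end{proof}

\section{Verification}
\label{sec:verify}
We check the floors by constructing ungated substrates that approach them. Both constructions use the same
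readout, a variant of the nested-interval rules of Lepski~\cite{lepski} and Goldenshluger and
Nemirovski~\cite{gn}.

Take estimates $x_1,\dots,x_J$, ordered from fast to slow, and radii $w_1,\dots,w_J$. Put $I_0=[0,1]$ and
$I_j=[x_j-w_j,x_j+w_j]$, and let $\kappa_j$ be the nearest-point map onto $I_j$. The readout is
$\hat s=\kappa_0\circ\kappa_1\circ\dots\circ\kappa_J(0)$. Its error is always at most $1$. Each $\kappa_j$ is
$1$-Lipschitz and fixes $I_j$, so for the current level $s$,
\begin{equation}
\label{eq:clip}
s\in I_0\cap\dots\cap I_{j-1}\quad\Longrightarrow\quad|\hat s-s|\le|x_j-s|+w_j .
\end{equation}

\subsection{Fixed timescales: a geometric ladder}

\begin{proposition}[The exponent $m/(m+1)$ is attained]
\label{prop:ladder}
There are fixed and scheduled substrates of size $m$ with $\Risk\le CmL^2\lambda^{m/(m+1)}$.
\end{proposition}

\begin{proof}
Put $W=\lambda^{-1/(m+1)}$. For $1\le j\le m$, let $x_j$ be the leaky average with gain $W^{-j}$, and let
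$w_j=(1+2\sigma)\sqrt{L/W^j}$. The noise in $x_j$ has variance at most $\sigma^2/W^j$. Outside an event of
probability $2m\lambda^2$, it is at most $2\sigma\sqrt{L/W^j}$ for every $j$. The bias of $x_j$ is at most
$e^{-\tau/W^j}$, which is at most $\lambda\le W^{-j/2}$ once $\tau\ge LW^j$.

So outside that event, $\tau\ge LW^j$ implies $s\in I_0\cap\dots\cap I_j$, and \eqref{eq:clip} bounds the error
by $2w_j$. Use the largest such $j$. Since $\Pr(\tau<t)\le\lambda t$ and $W^{-m}=\lambda W$,
\[
\Risk\le2m\lambda^2+\lambda LW+\sum_{j=1}^{m-1}\lambda LW^{j+1}\cdot4w_j^2+4w_m^2\le CmL^2\lambda W .
\]
If the averages start from zero, the bias bound becomes $e^{-\min(\tau,k)/W^j}$, and the same proof applies for
$k\ge LW^m$.
\end{proof}

\subsection{Free kernels: power laws}
Three kernels can recover the size and age of one jump anywhere in a window. A window then fails only when it
holds two jumps, so successive windows can be spaced much further apart.

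\begin{proposition}[Power-law kernels close the gap exponentially]
\label{prop:power}
For every $J\ge1$ there is a free-kernel substrate of size $3J$, with time-invariant kernels, for which
$\Risk\le CJL^5\lambda^{1-\nu}$, where $\nu=1/(2^{J+1}-1)$.
\end{proposition}

\begin{proof}
\emph{One window.} Fix an integer $1\le T\le2/\lambda$. Let $\phi_1(t)=\sqrt t$ and $\phi_2(t)=\sqrt t\log t$,
both zero at $t=0$. Define
\[
g_0=\tfrac1T\one_{[T,2T)},\qquad
g_i(u)=\big(\phi_i(u+1)-\phi_i(u)\big)\one_{[0,T)}(u)-\phi_i(T)\,g_0(u)\quad(i=1,2).
\]
The increments of $\phi_1$ and $\phi_2$ are at most $(u+1)^{-1/2}$ and $CL(u+1)^{-1/2}$, so the three squared
norms are at most $1/T$, $CL$ and $CL^3$. Let $y_0,y_1,y_2$ be the outputs. Outside an event of probability
$6\lambda^2$, their noise terms are at most $C\sqrt{L/T}$, $CL$ and $CL^2$. We work outside that event.

Suppose that $\tau\ge T$ or $\tau_2\ge2T$. Put $t=\min(\tau,T)$ and $\bar x=\langle S,g_0\rangle$. The path
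equals $s$ on $[0,t)$ and $\bar x$ on $[t,T)$, so the noiseless outputs are
\[
\bar x,\qquad(s-\bar x)\sqrt t,\qquad(s-\bar x)\sqrt t\log t .
\]
Hence $|y_2-y_1\log t|\le KL^2$ for a constant $K$. Let $\hat t$ be the largest integer in $[1,T]$ that
satisfies this inequality, or $T$ if none does, and set $x=y_0+y_1/\sqrt{\hat t}$. Then $\hat t\ge t$ and
$|y_1|\log(\hat t/t)\le2KL^2$. Since $1-\sqrt{t/\hat t}\le\frac12\log(\hat t/t)$,
\begin{equation}
\label{eq:window}
|x-s|\le\Big|y_0+\frac{y_1}{\sqrt t}-s\Big|+\frac{KL^2}{\sqrt t}\le\frac{K'L^2}{\sqrt t}
\end{equation}
for a constant $K'$.

\emph{Several windows.} For $0\le j\le J$, put $b_j=(2^{J-j+1}-1)\nu$ and $T_j=\lceil\lambda^{b_j-1}\rceil$.
Then $T_0=1$, $b_J=\nu$ and $b_{j-1}=2b_j+\nu$, so
\[
\frac{(\lambda T_j)^2}{T_{j-1}}\le4\lambda^{1-\nu},\qquad\frac1{T_J}\le\lambda^{1-\nu}.
\]
For $1\le j\le J$, let $x_j$ be the estimate from window $T_j$, and let $w_j=K'L^2/\sqrt{T_j}$. By
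\eqref{eq:window}, $s\in I_j$ whenever $\tau\ge T_j$.

If $\tau\ge T_J$, then \eqref{eq:clip} bounds the squared error by $CL^4/T_J$. Otherwise
$T_{j-1}\le\tau<T_j$ for some $j$, and the squared error is at most $CL^4/T_{j-1}$. If also $\tau_2\ge2T_j$,
then \eqref{eq:clip} and \eqref{eq:window} improve this to $CL^4/\tau$. Finally,
$\Pr(\tau_2<2T_j)\le2(\lambda T_j)^2$ and $\E[1/\tau]=\lambda L/(1-\lambda)$. Therefore
\[
\Risk\le6J\lambda^2+CL^4\Big(\frac1{T_J}+\sum_{j=1}^J\frac{(\lambda T_j)^2}{T_{j-1}}+\lambda L\Big)
\le CJL^5\lambda^{1-\nu}.\qedhere
\]
\end{proof}

\begin{corollary}[How many it takes]
\label{cor:count}
Fix $K\ge6$ and let $\lambda\to0$. The least size at which $\Risk\le\lambda L^K$ is possible is
$\Theta(L/\log L)$ for fixed substrates, $\Theta(L/\log L)$ for scheduled substrates, and $\Theta(\log L)$ for
free kernels. To match the gated cell within a constant factor, every ungated substrate needs size $\Omega(L)$.
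\end{corollary}

\begin{proof}
For sufficiency, take $m=\lceil L/\log L\rceil$ in Prop.~\ref{prop:ladder} and $J=\lceil\log_2L\rceil$ in
Prop.~\ref{prop:power}. For necessity, suppose $m\le L$. Thms~\ref{thm:fixed} and~\ref{thm:sched} force
$e^{L/(2m+1)}\le CL^{K+3}$, so $m=\Omega(L/\log L)$. For free kernels with $m\le\frac12\log_2L$,
Thm~\ref{thm:kernel} gives $\Risk\ge\lambda L^{-C}e^{\sqrt L}$, which eventually exceeds $\lambda L^K$. The last
claim follows from the second bound of Thm~\ref{thm:kernel}.
\end{proof}

\section{Limitations and future directions}
\label{sec:open}
\paragraph{Assumptions.}
\emph{A linear state}: the floors require the state to be linear in the observations and the readout to have no
memory. They do not cover nonlinear encoders, nonlinear reservoirs, or stacks of recurrences with
nonlinearities between them. \emph{Continuous levels}: the floors use the lower bound on $\pi$, and the gated
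cell uses the upper bound. A latent with finitely many known levels is a different problem. \emph{Known
parameters}: all constructions are tuned to $\lambda$ and $\sigma$.

\paragraph{What is not claimed.}
For fixed substrates we determine the exponent, but not the power of $L$. For scheduled and free-kernel
substrates we determine the order of the required size, but in general only bracket the exponent at a given
size. The results concern rare jumps, and the constants are not optimized. Those of the gated cell are large,
and we make no claim about its performance at moderate $\lambda$.

\paragraph{Future directions.}
The main open question is whether a schedule ever improves on the exponent $m/(m+1)$. We also do not know
whether two tracks and one gate attain the Bayes order. Our gate reads the state, and it remains to decide what
can be done by a gate that reads only the current observation.

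\section{Conclusion}
Fixed timescales can stand in for an adaptive one, but their number must grow as jumps become rare. With any
readout, $m$ of them reach exponent $m/(m+1)$ and no more, so the step from one track to two moves the exponent
from $1/2$ to $2/3$. Schedules, arrival times and free kernels all leave a polynomial gap at any fixed size.
Feeding the disagreement between tracks back into a single gain closes that gap with three tracks.

\end{document}
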